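# A Short Proof of the Convergence of the Chebyshev–Halley Family under the γ-Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Han's convergence theorem for the Chebyshev–Halley iterations in Banach spaces, for $0\le\lambda\le1$ and under the γ-condition with $\alpha\le3-2\sqrt2$. One rearrangement of Taylor's formula yields the convergence of the majorizing sequence, the bound on the residuals and Han's error estimate.

*Key words:* Chebyshev–Halley family, Majorizing sequence, γ-Condition, Error estimate.

## 1. Introduction

Let $f:D\subseteq E\to F$ be a map between real or complex Banach spaces. The Chebyshev–Halley family approximates a solution of

$$f(x)=0 \tag{1.1}$$

by the iterates $x_{n+1}=G_f(x_n)$, where $0\le\lambda\le1$ and

$$G_f(x)=x-\Big[I+\tfrac12H_f(x)\big(I-\lambda H_f(x)\big)^{-1}\Big]f'(x)^{-1}f(x),\qquad H_f(x)=f'(x)^{-1}f''(x)f'(x)^{-1}f(x). \tag{1.2}$$

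The values $\lambda=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods.

Argyros, Chen and Qian [1] studied the family with a quadratic majorizing function, and Gutiérrez and Hernández [3] with a cubic one. Han [4] used the γ-condition of Wang and Han [7] to obtain the criterion $\alpha\le3-2\sqrt2$ for all $\lambda\in[0,1]$, together with an error estimate. His proof rests on four separate computations:

- a bound for $H_h$, where $h$ is the majorizing function;
- a formula for $G_h'$;
- an identity for $f(x_{n+1})$;
- an identity for $x^*-x_{n+1}$, in the manner of [3, 9], which is rearranged according to the range of $\lambda$.

The later proof of Ling and Xu [5], for general majorants but only for $\lambda=\frac12$, has the same four parts. Wang and Li [8] treat the family under more general Lipschitz conditions; we have not been able to consult their proof.

In this paper the first two computations are not needed, and the last two become cases of one identity, (3.3), which expresses $f(z)$ at an *arbitrary* point $z$. Applied to $h$ at its first zero, it shows that the majorizing sequence converges. At $z=x_{n+1}$ it bounds the residual, and at $z=x^*$ it bounds the error. The proof of Han's theorem (Theorem 4.1) uses nothing else beyond the mean value inequality and the Neumann series.

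The two-inequality induction and the normalization of $f'(x_0)$ follow Ferreira and Svaiter's treatment of Newton's method [2]. Writing the iteration as a corrected Newton step is also standard. For $\lambda=\frac12$, the operator $M$ below and a similar bound for it appear in [6]. Our contribution is the use of (3.3), with $z$ free, to carry the whole argument.

## 2. The Majorizing Function

Throughout, $\beta,\gamma>0$ and $\alpha=\beta\gamma\le3-2\sqrt2$. The function

$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad t<\frac1\gamma, \tag{2.1}$$

has the zeros $r_{1,2}=\big(1+\alpha\mp\sqrt{(1+\alpha)^2-8\alpha}\,\big)/(4\gamma)$, with $0<r_1\le r_2<1/\gamma$. We have $h'(t)=(1-\gamma t)^{-2}-2$, and $h''$, $h'''$ are positive and increasing. For $0\le t<r_1$ we have $h(t)>0$, and strict convexity gives $h(t)+h'(t)(r_1-t)<h(r_1)=0$. Hence

$$-1\le h'(t)<0,\qquad t<t-\frac{h(t)}{h'(t)}<r_1\qquad(0\le t<r_1). \tag{2.2}$$

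**Definition 1.** *Suppose that $D$ contains the ball $\|x-x_0\|\le r_1$, that $f$ is continuous on this ball and three times differentiable in its interior, and that $f'(x_0)$ is invertible. We say that $f$ satisfies the γ-condition at $x_0$ if*

$$\|f'(x_0)^{-1}f(x_0)\|\le\beta,\qquad \|f'(x_0)^{-1}f''(x_0)\|\le2\gamma,$$

$$\|f'(x_0)^{-1}f'''(x)\|\le h'''(\|x-x_0\|)=\frac{6\gamma^2}{(1-\gamma\|x-x_0\|)^4}\qquad(\|x-x_0\|<r_1).$$

In [4] the inclusion of the ball in $D$ is tacit. The last bound is printed there with exponent 3 in place of 4, on a ball of radius $(1-1/\sqrt2)/\gamma\ge r_1$. That hypothesis implies ours, so both versions are covered.

We assume the γ-condition from now on. Replacing $f$ by $-f'(x_0)^{-1}f$ changes neither the zeros nor $G_f$. So we may take $F=E$ and $f'(x_0)=-I$, which matches $h'(0)=-1$. We use the Neumann series in the form

$$\|I+A\|\le1+a,\quad a<0\quad\Longrightarrow\quad A\text{ is invertible and }\|A^{-1}\|\le1/|a|. \tag{2.3}$$

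Denote the Taylor remainder by

$$R_f(x,z)=f(z)-f(x)-f'(x)(z-x)-\tfrac12f''(x)(z-x)^2.$$

**Lemma 1.** *Let $\|x-x_0\|\le t<r_1$. Then*

(a) $\|f''(x)\|\le h''(t)$ *and* $\|I+f'(x)\|\le1+h'(t)$;

(b) *if $t\le\tau\le r_1$, $0\le\rho\le1$ and $\|z-x\|\le\rho(\tau-t)$, then* $\|R_f(x,z)\|\le\rho^3R_h(t,\tau)$.

*Proof.* The mean value inequality says that $\|\varphi(1)-\varphi(0)\|\le\psi(1)-\psi(0)$ if $\varphi,\psi$ are continuous on $[0,1]$ and $\|\varphi'\|\le\psi'$ on $[0,1)$. For (a), apply it to $f^{(j)}(x_0+\sigma(x-x_0))$ and $h^{(j)}(\sigma t)$, first with $j=2$ and then with $j=1$.

For (b), put $\varphi(\sigma)=R_f(x,x+\sigma(z-x))$ and $\psi(\sigma)=\rho^3R_h(t,t+\sigma(\tau-t))$. Both vanish at $0$ together with their first two derivatives. Since $h'''$ increases,

$$\|\varphi'''(\sigma)\|\le h'''(t+\sigma(\tau-t))\,\rho^3(\tau-t)^3=\psi'''(\sigma)\qquad(0\le\sigma<1).$$

Three applications of the mean value inequality give $\|\varphi(1)\|\le\psi(1)$. ∎

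## 3. The Iterative Step and the Majorizing Sequence

At a point $x$ where $f'(x)$ is invertible, write

$$u=-f'(x)^{-1}f(x),\qquad y=x+u,\qquad B=f''(x),\qquad M=f'(x)+\lambda B(u,\cdot).$$

Thus $y$ is the Newton iterate of $x$. For a second point $z\in D$, write $v=z-x$, $p=z-y$ and $R=R_f(x,z)$, so that $v=u+p$.

**Lemma 2.** *If $M$ is invertible, then $x_+=G_f(x)$ is defined and*

$$x_+=y-\tfrac12M^{-1}B(u,u). \tag{3.1}$$

*Moreover, for every $z\in D$,*

$$f(z)=f'(x)p+\tfrac12B(v,v)+R, \tag{3.2}$$

$$f(z)=M(z-x_+)+B(w,p)+R, \tag{3.3}$$

*where*

$$w=(1-\lambda)u+\tfrac12p=(1-\lambda)v+(\lambda-\tfrac12)p. \tag{3.4}$$

*Proof.* We have $H_f(x)=-f'(x)^{-1}B(u,\cdot)$ and $M=f'(x)(I-\lambda H_f(x))$. As $H_f(x)$ commutes with $(I-\lambda H_f(x))^{-1}$, (1.2) becomes (3.1). Formula (3.2) is the definition of $R$, because $f(x)+f'(x)v=f'(x)p$. Finally, (3.1) and the symmetry of $B$ give

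$$M(z-x_+)=f'(x)p+\lambda B(u,p)+\tfrac12B(u,u),\qquad \tfrac12B(v,v)=\tfrac12B(u,u)+B(u,p)+\tfrac12B(p,p).$$

Substituting these into (3.2) gives (3.3). ∎

Lemma 2 is purely algebraic, so it also applies to $h$, with real numbers $t,\tau$ in place of $x,z$. We mark the resulting scalars with a bar, as in $\bar u=-h(t)/h'(t)$ and $\bar p=\tau-\bar y$, and we write $t_+=G_h(t)$. The *majorizing sequence* is $t_0=0$, $t_{n+1}=G_h(t_n)$.

**Lemma 3.** *If $0\le t<r_1$, then $\bar M<0$ and $t<\bar y<t_+<r_1$. The sequence $\{t_n\}$ increases to $r_1$.*

*Proof.* By (2.2), $t<\bar y<r_1$. Since $h'$ is convex,

$$\bar M\le h'(t)+h''(t)\bar u\le h'(\bar y)<0,$$

and so $t_+>\bar y$ by (3.1). When $\tau$ is a zero of $h$, (3.2) and (3.3) read

$$|h'(t)|\,\bar p=\tfrac12\bar B\bar v^2+\bar R,\qquad |\bar M|\,(\tau-t_+)=\bar B\bar w\bar p+\bar R. \tag{3.5}$$

For $\tau=r_1$ the numbers $\bar B,\bar w,\bar p,\bar R$ are positive, whence $t_+<r_1$. Thus $\{t_n\}$ increases and is bounded by $r_1$. By (2.2), $0<h(t_n)\le t_{n+1}-t_n\to0$, so the limit is $r_1$. ∎

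The next result is not needed in Section 4. It is Han's explicit bound [4, Theorem 3.1], with the necessary proviso that the denominator be positive. We include it because it also follows from (3.5).

**Theorem 3.1.** *Let $\theta=\dfrac{1-\gamma r_2}{1-\gamma r_1}$, $\kappa=\theta\max\{1,2-2\lambda\}$ and $\xi=\sqrt\kappa\,\dfrac{r_1}{r_2}$. Whenever $\xi^{3^n}<\sqrt\kappa$,*

$$r_1-t_n\le\frac{\xi^{3^n}}{\sqrt\kappa-\xi^{3^n}}\,(r_2-r_1).$$

*Proof.* Let $0\le t<r_1$. Put $q=1-\gamma t$, $m=|h'(t)|=2-q^{-2}$ and $a_i=r_i-t$, and take $\tau=r_i$. The function $h$ differs from $1/(\gamma(1-\gamma t))$ by an affine function. So the geometric series, (3.5) and (3.4) give

$$\bar R=\frac{\gamma^2a_i^3}{q^3(1-\gamma r_i)},\qquad m\bar p=\frac{\gamma a_i^2}{q^2(1-\gamma r_i)},\qquad \bar B=\frac{2\gamma}{q^3},\qquad \bar w=\frac{a_i+(1-2\lambda)\bar u}{2}.$$

Using $1+mq^2=2q^2$, the second formula of (3.5) becomes

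$$|\bar M|(r_i-t_+)=\frac{2\gamma^2}{mq^3}\cdot\frac{a_i^3}{1-\gamma r_i}\Big[1+(1-2\lambda)\frac{\mu}{a_i}\Big],\qquad \mu=\frac{\bar u}{1+mq^2}.$$

As $0<\mu<a_1\le a_2$, both brackets are positive, and the one for $i=1$ is at most $\max\{1,2-2\lambda\}$ times the one for $i=2$. Hence $e_n=(r_1-t_n)/(r_2-t_n)$ satisfies $e_{n+1}\le\kappa e_n^3$, and therefore $\sqrt\kappa\,e_n\le\xi^{3^n}$. Solving for $r_1-t_n$ gives the bound. ∎

## 4. The Main Convergence Theorem

Put $k=2$ if $0\le\lambda<\frac12$, and $k=3$ if $\frac12\le\lambda\le1$.

**Lemma 4.** *Let $\|x-x_0\|\le t<r_1$ and $\|f(x)\|\le h(t)$. Then $x_+=G_f(x)$ is defined, and*

(a) $\|x_+-x\|\le t_+-t$ *and* $\|f(x_+)\|\le h(t_+)$;

(b) *if $f(z)=0$ and $\|z-x\|=\rho(r_1-t)$ with $\rho\le1$, then* $\|z-x_+\|\le\rho^k(r_1-t_+)$.

*Proof.* Lemma 1(a) and (2.3) give $\|B\|\le\bar B$ and $\|f'(x)^{-1}\|\le1/|h'(t)|$, so $\|u\|\le\bar u$. Therefore

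$$\|I+M\|\le1+h'(t)+\lambda\bar B\bar u=1+\bar M.$$

By Lemma 3 and (2.3), $M$ is invertible and $\|M^{-1}\|\le1/|\bar M|$. So Lemma 2 applies.

(a) Take $z=x_+$ and $\tau=t_+$. By (3.1), $\|p\|\le\bar p$, and hence $\|x_+-x\|\le\bar u+\bar p=t_+-t$. The first form of $w$ in (3.4) gives $\|w\|\le\bar w$, and Lemma 1(b) with $\rho=1$ gives $\|R\|\le\bar R$. Now (3.3), for $f$ and for $h$, yields

$$\|f(x_+)\|\le\bar B\bar w\bar p+\bar R=h(t_+).$$

(b) Take $\tau=r_1$. Then $\|v\|=\rho\bar v$, and $\|R\|\le\rho^3\bar R$ by Lemma 1(b). From (3.2) and (3.5),

$$\|p\|\le\frac{\frac12\rho^2\bar B\bar v^2+\rho^3\bar R}{|h'(t)|}\le\rho^2\bar p.$$

The first form of $w$ gives $\|w\|\le\bar w$. If $\lambda\ge\frac12$, the second form also has nonnegative coefficients, and it gives $\|w\|\le\rho\bar w$. In either case $\|B(w,p)\|\le\rho^k\bar B\bar w\bar p$. By (3.3) and (3.5),

$$\|z-x_+\|\le\rho^k\,\frac{\bar B\bar w\bar p+\bar R}{|\bar M|}=\rho^k(r_1-t_+).\qquad∎$$

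**Theorem 4.1** (Han [4]). *Let $f$ satisfy the γ-condition at $x_0$ with $\alpha\le3-2\sqrt2$, and let $0\le\lambda\le1$. Then the sequence $x_{n+1}=G_f(x_n)$ is well defined and converges to a zero $x^*$ of $f$. For all $n\ge0$ we have $\|x^*-x_n\|\le r_1-t_n$ and*

$$\|x^*-x_{n+1}\|\le(r_1-t_{n+1})\left(\frac{\|x^*-x_n\|}{r_1-t_n}\right)^{k}, \tag{4.1}$$

*where $k=2$ for $0\le\lambda<\frac12$ and $k=3$ for $\frac12\le\lambda\le1$.*

*Proof.* The inequalities

$$\|x_n-x_0\|\le t_n,\qquad\|f(x_n)\|\le h(t_n)$$

hold for $n=0$. By Lemmas 3 and 4(a) they pass from $n$ to $n+1$, and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. Since $t_n\to r_1$, the sequence $\{x_n\}$ is Cauchy, and its limit $x^*$ satisfies $\|x^*-x_n\|\le r_1-t_n$. By continuity, $\|f(x^*)\|\le h(r_1)=0$. Lemma 4(b) with $z=x^*$ is then (4.1). ∎

The quotient in (4.1) is at most 1, so at $\lambda=\frac12$ the estimate also holds with exponent 2, as stated in [4].

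**Remark.** The distinction between the two ranges of $\lambda$ cannot be removed: under Definition 1, exponent 3 fails for every $\lambda\in[0,\frac12)$.

To see this, let $\alpha=3-2\sqrt2$, so that $r_1$ is a double zero of $h$. Take $x_0=0$ and $f=h-h(r_1-\varepsilon)$ with $\varepsilon>0$ small. Then $f$ satisfies Definition 1, $x^*=r_1-\varepsilon$, and $x_n=t_n+O(\varepsilon^2)$ for each fixed $n$. The quotient in (4.1) equals $1-\varepsilon/(r_1-t_n)+O(\varepsilon^2)$, so exponent 3 would force $r_1-t_{n+1}\le\frac13(r_1-t_n)$ for every $n$. But at a double zero both $H_h(t)$ and $\bar u/(r_1-t)$ tend to $\frac12$. Hence

$$\frac{r_1-t_{n+1}}{r_1-t_n}\longrightarrow\frac{3-2\lambda}{8-4\lambda}>\frac13 .$$
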